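# NEARLY ε-OPTIMAL SOLUTIONS TO DISTANCE GEOMETRY PROBLEMS FOR SOLID MOLECULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider distance geometry problems for solid molecules, that is, for $m$ separated atoms that fill a uniform domain in $\mathbb{R}^3$. We assume that all distances below a sufficiently large constant cutoff are known up to a relative error $\varepsilon$. If $\varepsilon$ is less than a constant independent of $m$, we compute in polynomial time positions that satisfy every distance bound up to a factor $m^{O(\varepsilon^2)}$. The algorithm combines convex programming with a continuation in the length scale. In particular, if the short-range data have a solid ε-optimal solution and $\varepsilon^2\log m\le 1$, it finds a solution with error $\varepsilon+O(\varepsilon^2\log m)$. We prove that for $\varepsilon\le(\log m)^{-2}$ the order of this excess cannot be improved unless P = NP, even for slightly deformed cubic lattices.

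## 1 Introduction

The determination of a molecular structure from measured distances is a basic problem of distance geometry; see Crippen and Havel [6]. The data are a set $\mathcal S$ of atom pairs and a number $\delta_{i,j}$ for each pair in $\mathcal S$. Since measurements are inexact, Moré and Wu [17] ask for an *ε-optimal solution*, meaning points $x_1,\dots,x_m\in\mathbb{R}^3$ with

$$\big|\,\|x_i-x_j\|-\delta_{i,j}\big|\le\varepsilon,\qquad (i,j)\in\mathcal S. \tag{1.1}$$

This is an instance of the bounded problem

$$l_{i,j}\le\|x_i-x_j\|\le u_{i,j},\qquad (i,j)\in\mathcal S. \tag{1.2}$$

Moré and Wu establish the NP-hardness of (1.1) on the line for small $\varepsilon$. They also report that a continuation heuristic often succeeds on cubic lattices and on a protein fragment. These findings leave a natural question. If the atoms fill a solid body and the short distances have been measured, how closely can an efficient algorithm meet the bounds?

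For exact data the answer is simple, because the atoms can be placed one at a time (Dong and Wu [7]). Anderson, Shames, Mao, and Fidan [1] raised the question of tractability when such data are noisy. The available guarantees concern the error in the positions and deteriorate quickly with $m$. The bound of Arias-Castro and Vishwanath [2] for sequential placement has a constant that grows exponentially with the number of rounds. For random points in a unit cube with cutoff $r$ and relative noise $\varepsilon$, the semidefinite method of Javanmard and Montanari [11] can have an error of order $\min\{\varepsilon/r^2,1\}$. For complete data in the plane, Bădoiu, Demaine, Hajiaghayi, and Indyk [3] solve (1.1) within a constant factor in pseudo-quasipolynomial time. The hardness results of Saxe [19] (see also [13]) and of Matoušek and Sidiropoulos [15] concern general graphs and metrics.

We answer the question for *solid* molecules, whose atoms are separated and fill a uniform domain. The domain need not be convex and may have tunnels and cavities. Suppose that (1.2) has a solid solution in which every pair closer than a sufficiently large constant has bounds with $u_{i,j}\le(1+\varepsilon)l_{i,j}$. Other pairs may have arbitrary bounds, or none. If $\varepsilon$ is below a constant independent of $m$, we compute in polynomial time positions $y_i\in\mathbb{R}^3$ such that

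$$m^{-C\varepsilon^2}\,l_{i,j}\le\|y_i-y_j\|\le m^{C\varepsilon^2}\,u_{i,j},\qquad (i,j)\in\mathcal S. \tag{1.3}$$

The errors in the data may be adversarial. For problem (1.1), with $\mathcal S$ the set of pairs within the cutoff and $\varepsilon^2\log m\le1$, the resulting error is $\varepsilon+O(\varepsilon^2\log m)$. This is $(1+o(1))\varepsilon$ as soon as $\varepsilon=o(1/\log m)$.

We also prove that under the same hypotheses it is NP-hard to attain the error

$$\varepsilon+c\min\{\varepsilon^2\log m,\ \varepsilon^{3/2}\}. \tag{1.4}$$

Thus, if P ≠ NP and $\varepsilon\le(\log m)^{-2}$, the best error attainable in polynomial time is $\varepsilon+\Theta(\varepsilon^2\log m)$. Each of the roughly $\log m$ length scales of the molecule contributes a nonconvex effect of order $\varepsilon^2$. For larger $\varepsilon$ our two bounds do not match.

Solid molecules are defined in Section 2, and the lower bound (1.4) is proved in Section 3. In Section 4 we estimate all distances with relative error $O(\varepsilon)$. These estimates are used in Section 5 to linearize (1.2) at all scales at once. Section 6 converts any solution of the linear problem into positions. This last step adapts the construction of Reifenberg [18], in the intrinsic form of Cheeger and Colding [5]; see [8] for a related reconstruction algorithm.

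## 2 Solid Molecules

We write $d_{i,j}=\|x_i-x_j\|$ and $\Delta=\max d_{i,j}$. Balls $B(p,r)$ are closed, and isometries may reverse orientation. All input numbers, including $\varepsilon$, are rational.

**Definition 2.1** *Let $\kappa\ge1$, and let $\Omega$ be the union of the balls $B(x_i,\kappa)$. The configuration $x$ is $\kappa$-solid if any two distinct atoms satisfy $d_{i,j}\ge1/\kappa$ and are joined by a curve $\gamma:[0,L]\to\mathbb{R}^3$, parametrized by arc length, such that $L\le\kappa d_{i,j}$ and*

$$B\big(\gamma(t),\ \min\{t,L-t\}/\kappa\big)\subset\Omega,\qquad 0\le t\le L. \tag{2.1}$$

Condition (2.1) comes from the uniform domains of Martio and Sarvas [14]. For example, dilate a fixed convex body or bounded Lipschitz domain, and fill it with atoms at roughly unit spacing. The result is $\kappa$-solid with $\kappa$ independent of the dilation.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\kappa$ unless stated otherwise, and $\varepsilon$ is always assumed small. A family of points is *thick at scale $r$* if its diameter is at most $Cr$ and it contains the vertices of a tetrahedron of volume at least $cr^3$. An affine function bounded by $\theta$ on such a family is bounded by $C\theta$ within distance $O(r)$ of it.

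**Lemma 2.2** *There is a constant $r_*$ such that, for a $\kappa$-solid configuration and $r\ge r_*$, the atoms in $B(p,r)$ are thick at scale $r$ if $B(p,r)\subset\Omega$, or if $p$ is an atom and $r\le4\Delta$.*

**Proof.** In the first case, inscribe a regular tetrahedron in $B(p,r/2)$ and move each vertex by at most $\kappa$ to an atom. In the second case, join $p$ to an atom at distance at least $\Delta/2$ and apply the same argument to the ball (2.1) with $t=r/16$. ∎

The next lemma is the familiar stability of trilateration.

**Lemma 2.3** *Let $(w_j)$ be thick at scale $r$, and suppose that $|q_{j,k}-\|w_j-w_k\|^2|\le\theta r^2$ with $\theta$ small. From $q$ we can compute in polynomial time rational points $z_j$ such that $\|z_j-Tw_j\|\le C\theta r$ for some isometry $T$. The same estimate holds for any family $(z_j)$ whose squared distances are the $q_{j,k}$.*

**Proof.** Choose four indices, say $0,1,2,3$, that maximize the determinant of the $3\times3$ matrix $H_{s,t}=\frac12(q_{0,s}+q_{0,t}-q_{s,t})$. By thickness, the eigenvalues of $H$ lie between $cr^2$ and $Cr^2$. Let $H=LL^T$ be the Cholesky factorization, and set $z_j=L^{-1}g_j$, where $(g_j)_s=\frac12(q_{0,s}+q_{0,j}-q_{s,j})$. Applied to the squared distances of a family in $\mathbb{R}^3$, this formula returns a congruent copy of that family. After scaling to $r=1$ it is Lipschitz in $q$, which proves both claims. ∎

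We also need a theorem of John [12]: a $C^1$ map on a cube of side $s$, whose derivative is everywhere within a small $\theta$ of an orthogonal matrix, is uniformly within $C\theta s$ of an isometry.

**Lemma 2.4** *Let $y$ be defined on a cubical grid of mesh $1$ or $2$ that subdivides a cube of side $s$. Suppose that on the vertices of each cell $y$ is within a small $\theta$ of an isometry, and that these isometries all have the same orientation. Then $y$ is within $C\theta s$ of a single isometry.*

**Proof.** The isometries of two cells with a common face agree within $2\theta$ on that face. Having the same orientation, they agree within $C\theta$ near the two cells. Blend all the isometries with a smooth partition of unity. The resulting map is within $C\theta$ of $y$, and its derivative is within $C\theta$ of an orthogonal matrix. Now apply John's theorem. ∎

## 3 Hard Instances

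It is NP-complete to decide whether a hypergraph with edges of size two and three has a two-coloring with no monochromatic edge (set splitting, [9]). We store each color in a beam that is too long for the gap between its supports and must buckle up or down. A bend through an angle $\alpha$ absorbs a relative excess length of order $\alpha^2$. Our beam bends at $K$ coupled scales and absorbs $K\alpha^2$. In this section, constants depend only on the cutoff $R$.

We first make the coloring problem local. Let $n$ be a large power of two that exceeds the numbers of vertices and edges, and take an $n\times n$ array of unit square cells. Cell $(i,j)$ holds a copy of vertex $i$, copies of the vertices of edge $j$, and a complement of each copy, joined to it by an edge of size two. Edges to complements enforce equality of colors along the rows and columns, and between two copies of the same vertex in one cell. Edge $j$ itself is imposed in cell $(1,j)$. We obtain an equivalent problem with at most eight vertices per cell, in which each edge lies in one cell or in two adjacent cells.

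Put the array in the plane $p_3=0$. Give each of the eight possible vertices of a cell a *site* in that cell. Give each possible edge an *apex* $A$ above one of its cells, at height between 1 and 2. The *legs* of the edge join $A$ to its sites, and its *pole* joins $A$ to the centroid $Z$ of these sites. We make these choices once and for all, with rational coordinates and period 4 in both directions, so that:

- no three sites of an edge are collinear, the sites are distinct, and no centroid is a site;
- legs and poles meet only at common endpoints.

A generic choice of the sites, and then of the apexes, has these properties. Indeed, periodic translates of one edge lie over disjoint cells, and each of the finitely many remaining requirements fails only on a proper algebraic set. Fix an integer $Q$ such that after dilation by $Q$ all these points are integral, and each site is at distance at least 20 from all other sites and all centroids.

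The atoms are the integer points of $[-2Qn^2,2Qn^2]^3$, and $\mathcal S$ consists of the pairs at distance at most $R$. With $m$ the number of atoms and $\varepsilon=\varepsilon(m)$, set

$$K=\big\lfloor\min\{\log_2n,\ (c_1/\varepsilon)^{1/2}\}\big\rfloor,\quad G=2^K,\quad \alpha=c_0\varepsilon,\quad \tau=\varepsilon^2K,\quad \eta=c_2\alpha^2K. \tag{3.1}$$

The small constants $c_0,c_1,c_2$ are chosen in this order, and the constants $C$ below do not depend on them. We may assume that $K\ge3$. Dilate the array by $QG$.

A *cable* with upper bound $u$ is a pair with $\delta=u-\varepsilon$. A *strut* with lower bound $l$ is a pair with $\delta=l+\varepsilon$. A *chain* with ratios $(\lambda^-,\lambda^+)$ is a segment cut by lattice points into $2^j$ equal steps, where $1\le j\le K+1$. Each step is a cable with bound $\lambda^+$ times its length. The steps are grouped into consecutive disjoint pairs, and each such double step is a strut with bound $\lambda^-$ times its length. Unless specified otherwise, the ratios are $(1-\tau,1+\tau)$. We install the following chains.

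1. *Ground.* The *pit* of a site $T$ is the open box $T+(-G,G)\times(-2G,2G)^2$. The ground is the part $p_3\le0$ of the large cube, with the pits removed. In each cell of the grid $2\mathbb{Z}^3$ contained in the ground, join every two vertices by a chain with two steps and ratios $(1,1)$.

2. *Beams and ties.* The beam of $T$ runs from $T-Ge_1$ to $T+Ge_1$ in unit steps, with ratios $((1+\alpha^2)^{K/2},1+\tau)$. The tie of $T$ runs from $T$ to $T+2Ge_2$ in unit steps.

3. *Fans.* Place the origin at the left end of a beam, so that the beam is $[0,2G]$. Each dyadic subinterval $I=[a,a+4s]$ with $s\ge2$ receives two fans. The fan in direction $\nu$ joins the tip $(a+2s)e_1+2s\nu$ to the four *feet* $a$, $a+s$, $a+3s$, $a+4s$. The steps are $\nu\pm e_1$ on the outer chains and $2\nu\pm e_1$ on the inner ones. We use $\nu=(0,\pm1,-1)$ if $\log_2s$ is even, and $\nu=-e_2$ and $\nu=-e_3$ if it is odd.

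4. *Legs and poles.* These have $G$ steps. A pole has ratios $1\pm(\alpha\mu/3+\tau)$, where $\mu=GA_3/\|A-Z\|^2$ and $A_3$ is the height of its apex.

All double steps are shorter than an absolute constant, so they belong to $\mathcal S$ if $R$ is large. Chains overlap only in the ground and along outer fan chains with a common foot, and there they prescribe the same data. For every other pair in $\mathcal S$, let $\delta$ be the lattice distance. Round all numbers to rationals with error less than $\eta$, loosening the cables and struts. If $c_0$ is small, every cable and strut bound is within $\varepsilon/2$ of the lattice distance.

The buckled beam in the next proof is an alternating relative of Takagi's curve [20]. It satisfies a condition of Zygmund type [21], and we extend it by averaging in the manner of Beurling and Ahlfors [4].

**Lemma 3.1** *If the hypergraph is two-colorable, there is a homeomorphism $\Phi$ of $\mathbb{R}^3$ that changes all distances by a factor $1+O(\alpha)$ and maps the lattice to an ε-optimal solution.*

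**Proof.** Call a Lipschitz map *tame* if almost everywhere its derivative has norm at most $1+C\alpha$ and symmetric part at least $1-C\alpha$ times the identity. A tame map is a homeomorphism that changes distances by a factor $1+O(\alpha)$. It remains tame when a $C\alpha$-Lipschitz map is added. For small $c_0$, it changes the distances in $\mathcal S$ by at most $\varepsilon/2$. It therefore suffices to find a tame map that respects the cables and struts. Let the colors be $\pm1$.

*The beam.* Consider one beam $[0,2G]$, and identify the plane of $e_1,e_3$ with $\mathbb{C}$. We assign a slope $\sigma_I$ to each dyadic interval $I$ of length between $2$ and $2G$. Intervals outside the beam have slope 1. The whole beam has slope 1, and its sign is its color. If an interval of length at least 4 in the beam has slope $\sigma$ and sign $\zeta$, then its left and right halves have slopes

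$$\sigma(1+\mathrm i\zeta\alpha),\qquad \sigma(1-\mathrm i\zeta\alpha),$$

and both have sign $-\zeta$. Let $b:\mathbb{R}\to\mathbb{C}$ be the continuous function with $b(0)=0$ that has these slopes on the intervals of length 2. Then $\sigma_I$ is the slope of the chord $\ell_I$ of $b$ over $I$. Summing a geometric series gives $|b-\ell_I|\le C\alpha|I|$ on $I$.

All slopes have modulus $1+O(\alpha^2K)$ and argument at most $\alpha K$ in absolute value. The two outer quarters of $I$ have slope $(1+\alpha^2)\sigma_I$. Hence the arguments vary by at most $\alpha$ as we pass repeatedly to left halves, or repeatedly to right halves. Any two dyadic intervals with a common endpoint therefore have slopes within $C\alpha$. It follows that if $\xi_*$ is an endpoint of $I$, then

$$|b(\xi)-b(\xi_*)-\sigma_I(\xi-\xi_*)|\le C\alpha|\xi-\xi_*|,\qquad |\xi-\xi_*|\le8|I|. \tag{3.2}$$

For $|\xi-\xi_*|\le|I|$, use the chord over the shortest dyadic interval that has endpoint $\xi_*$ and contains $\xi$. Otherwise pass through at most eight consecutive intervals of length $|I|$. In particular, $|b(\xi)-\xi|\le C\alpha\operatorname{dist}(\xi,\{0,2G\})$ on the beam, while $b(\xi)=\xi$ outside it.

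*Extension to space.* Let $\rho=\rho(p)=(p_2^2+p_3^2)^{1/2}$. Fix a smooth even function $\varphi$ with integral one and support in $[-1,1]$, put $\varphi_\rho(\xi)=\varphi(\xi/\rho)/\rho$, and define

$$Eg(p)=(g*\varphi_\rho)(p_1)+\mathrm i p_3\,(g'*\varphi_\rho)(p_1),\qquad \Phi^0(p)=Eb(p)+p_2e_2.$$

On the axis, $\Phi^0$ extends continuously as $b$. If $g$ is affine, then $Eg(p)=g(p_1+\mathrm ip_3)$. Differentiating the kernel shows that

$$|g|\le\theta\rho\ \text{ on }[p_1-\rho,p_1+\rho]\quad\Longrightarrow\quad |Eg(p)|\le C\theta\rho,\quad \|\nabla Eg(p)\|\le C\theta. \tag{3.3}$$

By (3.2), on every interval of length $2\rho$ the function $b$ is within $C\alpha\rho$ of an affine function with one of the slopes $\sigma_I$. Thus $\nabla\Phi^0$ is within $C\alpha$ of a rotation through an angle at most $\alpha K$. Since $(\alpha K)^2\le\alpha$, the map $\Phi^0$ is tame.

*The fans.* Set $b_I=\ell_I$ if $|I|\le4$. For longer $I$, let $b_I$ agree with $b_J$ on each outer quarter $J$ of $I$ and interpolate linearly on the middle half. All slopes of $b_I$ are $\sigma_I(1+O(\alpha^2K))$. For $p_1\in I$ put

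$$\Phi_I(p)=b_I(p_1)+\mathrm ip_3\,\sigma_I/|\sigma_I|+p_2e_2.$$

The derivative of this map is within $C\alpha^2K$ of a fixed rotation. For small $c_0$ it therefore respects the fans of $I$. It agrees with $b$ at the four feet, and with $\Phi_J$ over each outer quarter $J$.

Define $v=\Phi_I-\Phi^0$ on the fans of $I$, $v=\mathrm{id}-\Phi^0$ outside the pit, and $v=0$ on the axis. We claim that $v$ is well defined and $C\alpha$-Lipschitz. A point $p$ of a fan is within $C\rho(p)$ of a foot. By (3.2) at that foot and (3.3), the map $\Phi_I-\Phi^0$ has size at most $C\alpha\rho(p)$ and derivative at most $C\alpha$ on $B(p,c\rho(p))$. The bound on $b(\xi)-\xi$ gives the same estimates for $\mathrm{id}-\Phi^0$ when $p$ is outside the pit. The size estimates prove the claim for pairs with $\|p-p'\|\ge c\max\{\rho(p),\rho(p')\}$. The derivative estimates prove it for closer pairs, provided that a single formula defines $v$ at both points.

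To check this proviso, note that a fan of $I$ lies in the triangle

$$D_I=\{\xi e_1+z\nu:\ \xi\in I,\ 0\le z\le\operatorname{dist}(\xi,\mathbb{R}\setminus I)\}.$$

Its points are at distance at least $c\rho$ from the exterior of the pit, from the other three half-planes, and from the triangles of intervals that do not overlap $I$. The remaining case is a fan of $J\subset I$ in the same half-plane. Then $J$ arises from $I$ by repeatedly taking quarters. If these are all outer quarters, $\Phi_J$ is a restriction of $\Phi_I$. Otherwise let $I'$ be the first interval of which an inner quarter is taken. If $I'=I$, the triangle of that quarter meets the fan of $I$ only at a foot, and at a fixed positive angle. If $I'\ne I$, that triangle is at distance at least $c|I'|$ from the fan of $I$, which does not enter the interior of $D_{I'}$. In both cases the two fans are $c\rho$ apart, and the claim follows.

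Extend each coordinate of $v$ to $\mathbb{R}^3$ with the same Lipschitz constant [16]. Then $\Phi^0+v$ is tame, respects the beam and its fans, and is the identity outside the pit. Doing this in every pit gives a tame map $\Phi^1$ that fixes the ground and moves a site $T$ of color $\zeta_T$ by $\zeta_T\alpha Ge_3$.

*The edges.* The legs of an edge have linearly independent directions. We can thus displace its apex by a vector $a$ with $\|a\|\le C\alpha G$ such that

$$\langle a-\zeta_T\alpha Ge_3,\ A-T\rangle=0$$

for each of its sites. Averaging gives $\langle a,A-Z\rangle=\bar\zeta\alpha GA_3$, where the mean color satisfies $|\bar\zeta|\le1/3$. Map the ties, legs, and poles affinely between their displaced endpoints. Ties and legs are stretched by $1+O(\alpha^2)$, and poles by $1+\bar\zeta\alpha\mu+O(\alpha^2)$. All their bounds hold.

In the pit of $T$, every point $p$ of these segments has $\rho(p)\ge c\|p-T\|$. By (3.2) at $T$ and (3.3), $\Phi^1-\mathrm{id}$ is therefore $C\alpha$-Lipschitz along them. Let $v'$ be the difference between the affine maps and $\Phi^1$ on these segments. Let $v'=0$ on the ground and on the four triangles $D_{[0,2G]}$ of each beam. This function is continuous, bounded by $C\alpha G$, and $C\alpha$-Lipschitz on each convex piece. After scaling by $1/G$, the pieces are polytopes in finitely many local arrangements. Hence $v'$ is $C\alpha$-Lipschitz on their union. Extend it, and take $\Phi=\Phi^1+v'$. ∎

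**Lemma 3.2** *If there is an $(\varepsilon+\eta)$-optimal solution $y$, then the hypergraph is two-colorable.*

**Proof.** All distances in $\mathcal S$ are within $4\varepsilon$ of the lattice distances, and all cables and struts hold within $2\eta$. Lemma 2.3, applied to pairs of adjacent cells, and Lemma 2.4 give the following property.

(A) On each lattice cube of side $s$, the map $y$ is within $C\varepsilon s$ of an isometry.

In a ground cell of mesh 2, all distances between vertices are correct within $C\eta$. By (A), the corresponding isometries have a common orientation. Apply Lemma 2.4 to a bounded number of overlapping ground cubes of side $G$ to obtain a second property.

(B) On the ground points of $2\mathbb{Z}^3$ in the box $T+[-4QG,4QG]^3$ around a site $T$, the map $y$ is within $C\eta G$ of an isometry.

For a dyadic part $I$ of a chain, let $g_I$ be the increment of $y$ along $I$ divided by the lattice length of $I$. Write $g_I+t_I$ and $g_I-t_I$ for the corresponding vectors of its two halves. By (A), $\|t_I\|\le C\varepsilon$. The parallelogram law gives

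$$\operatorname*{mean}_{\text{double steps }J\subset I}\|g_J\|^2=\|g_I\|^2+\sum_{\text{levels}}\ \operatorname*{mean}_{J}\|t_J\|^2, \tag{3.4}$$

where the sum runs over the levels above the double steps. There are at most $K$ such levels. The struts and (3.4) give a lower bound for $\|g_I\|$, and the cables give an upper bound:

$$\lambda^--C\tau\le\|g_I\|\le\lambda^++C\tau \tag{3.5}$$

whenever $I$ has at least two steps.

Now let $I=[a,a+4s]$ be a beam interval with fans. Let $Y_0,Y_1,Y_4$ be the images of $a,a+s,a+4s$, and put $f=Y_1-\frac34Y_0-\frac14Y_4$. For every point $W$,

$$\tfrac34\|W-Y_0\|^2+\tfrac14\|W-Y_4\|^2-\tfrac3{16}\|Y_0-Y_4\|^2-\|W-Y_1\|^2=2\langle W-Y_1,f\rangle+\|f\|^2.$$

Take for $W$ the point $Y_0$ and the images of the two tips. The left side vanishes for the undeformed lattice, so by (3.5) it is $O(\tau s^2)$. By (A), $\|f\|\le C\varepsilon s$, and the three vectors $(W-Y_1)/s$ form a well-conditioned basis. Hence $\|f\|\le C\tau s$. Since $f/s=t_I+t_J$ for the left half $J$ of $I$, we have $t_J=-t_I+O(\tau)$. The right half is symmetric.

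If $t$ denotes the vector $t_I$ of the whole beam, it follows that $\|t_J\|\le\|t\|+CK\tau$ at all $K$ levels. The ends of the beam are on the ground. Thus (B), (3.4), and the struts of the beam imply that

$$1+\alpha^2K-C\eta\le1+C\eta+K(\|t\|+CK\tau)^2.$$

Here $\eta=c_2\alpha^2K$ and $K\tau\le c_1\varepsilon$. For small $c_1$ and $c_2$ we conclude that $\|t\|\ge0.8\alpha$.

Near a site $T$, normalize the isometry in (B) to be the identity, and write $y_p=p+u_p$. By (A), $\|u_p\|\le C\varepsilon G$ in the box. For two points of the box at distance at least $G$,

$$\frac{\|y_p-y_{p'}\|}{\|p-p'\|}=1+\frac{\langle u_p-u_{p'},p-p'\rangle}{\|p-p'\|^2}+O(\varepsilon^2). \tag{3.6}$$

Apply (3.5) and (3.6) to the tie and to half of the beam. They show that the first two coordinates of $u_T$ are $O(\tau G)$. Since $u_T=Gt+O(\eta G)$ and $\tau/\alpha$ is small,

$$u_T=\theta_T\alpha Ge_3+O(\tau G),\qquad |\theta_T|\ge\tfrac12.$$

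Color $T$ by the sign of $\theta_T$. The normalizations at the sites of one edge agree within $C\eta G$, so we may use the same one for all of them. Each leg gives

$$\langle u_A,A-T\rangle=\theta_T\alpha GA_3+O(\tau G^2).$$

Averaging and using (3.6), we find that the pole is stretched by $1+\bar\theta\alpha\mu+O(\tau)$, where $\bar\theta$ is the mean of the $\theta_T$. By (3.5), $|\bar\theta|\le\frac13+C\tau/\alpha<\frac12$. Hence the edge is not monochromatic. ∎

**Theorem 3.3** *There are absolute constants $\kappa_0$ and $R_1$ such that, for each $R\ge R_1$ with $R^2\notin\mathbb{Z}$, the following holds with some $c,\varepsilon_1>0$. If $\varepsilon=\varepsilon(m)\in(0,\varepsilon_1]$ is computable in time polynomial in $m$, then it is NP-hard to distinguish between these cases:*

*(a) there is a $\kappa_0$-solid ε-optimal solution in which $\mathcal S$ is exactly the set of pairs at distance at most $R$;*

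*(b) there is no $(\varepsilon+c\min\{\varepsilon^2\log m,\varepsilon^{3/2}\})$-optimal solution.*

**Proof.** The construction takes polynomial time. A cube is a uniform domain, so the solution in Lemma 3.1 is solid with an absolute constant. Since $R^2\notin\mathbb{Z}$ and $\alpha$ is small, no distance crosses the cutoff. Colorable hypergraphs thus give case (a). Since $\log m=O(\log n)$, definition (3.1) gives $\eta\ge c\min\{\varepsilon^2\log m,\varepsilon^{3/2}\}$. By Lemma 3.2, all other hypergraphs give case (b). ∎

## 4 Distance Estimates

We turn to the algorithm for (1.2). Fix $\kappa$, and let $R_0=R_0(\kappa)$ be a sufficiently large constant. A pair in $\mathcal S$ is *narrow* if $u_{i,j}\le(1+\varepsilon)l_{i,j}$.

**Definition 4.1** *A solution $x$ of (1.2) is admissible if it is $\kappa$-solid, its diameter is at least $R_0$, and every pair with $d_{i,j}\le R_0$ is a narrow pair of $\mathcal S$.*

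From now on $x$ is an admissible solution. It is used only in the analysis. The algorithm is given the bounds, $\varepsilon$, and $\kappa$.

A *patch* of scale $r$ is a set $U$ of atoms that is thick at scale $r$ and whose distances we know up to a factor $1+O(\varepsilon)$. Lemma 2.3 computes a *chart* $z^U$ such that, for some isometry $T_U$,

$$\|z^U_j-T_Ux_j\|\le\theta_U,\qquad j\in U, \tag{4.1}$$

where $\theta_U=C\varepsilon r$. The first patches are

$$U_i=\{i\}\cup\{j:\ (i,j)\text{ is narrow and }u_{i,j}\le R_0/2\}.$$

All pairs in $U_i$ are narrow, and $U_i$ contains the atoms of $B(x_i,R_0/3)$. Thus $U_i$ is a patch of constant scale.

Shortest paths in the data do not estimate long distances to order $\varepsilon$, because they are not straight. We use instead the dual description of distance by functions of slope at most one. Given a family of patches and two atoms $a,b$, consider the convex program

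$$\max\ \phi_a-\phi_b\quad\text{subject to}\quad |\phi_j-\beta_U-\langle g_U,z_j^U\rangle|\le\theta_U\ \ (j\in U),\qquad \|g_U\|\le1. \tag{4.2}$$

The unknowns are $\phi\in\mathbb{R}^m$, and a number $\beta_U$ and a vector $g_U$ for each patch. For any unit vector $e$, the choice $\phi_j=\langle e,x_j\rangle$ is feasible. Hence the value of (4.2) is at least $d_{a,b}$. Conversely, if $\phi$ is feasible, then each patch of scale $r$ has an affine function $\ell_U$ with

$$\|\nabla\ell_U\|\le1,\qquad |\phi_j-\ell_U(x_j)|\le C\varepsilon r\quad(j\in U). \tag{4.3}$$

Our families always include the patches $U_i$. After we center the charts and set $\phi_b=0$, the feasible set is bounded by a polynomial in $m$ and contains a ball of radius $c\varepsilon$. The ellipsoid method [10] thus gives in polynomial time an upper estimate of the value with error at most $\varepsilon$. Let $D_{a,b}$ be this estimate for the family $\{U_i\}$, with $D_{a,a}=0$.

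**Lemma 4.2** *If a curve of length $L$ joins $x_a$ to $x_b$ and stays within distance $2\kappa$ of the atoms, then $d_{a,b}\le D_{a,b}\le(1+C\varepsilon)L$.*

**Proof.** Let $\phi$ be feasible, and write $\ell_i=\ell_{U_i}$. If $d_{i,j}\le6\kappa$, then $U_i\cap U_j$ contains the atoms of $B(x_i,r_*)$. By thickness, $|\ell_i-\ell_j|\le C\varepsilon$ on $B(x_i,6\kappa)$.

Take a smooth partition of unity $\{\omega_i\}$ on the $2\kappa$-neighborhood of the atoms, with $\omega_i$ supported in $B(x_i,3\kappa)$. Since the atoms are separated, we can require $\sum\|\nabla\omega_i\|\le C$. The function $F=\sum\omega_i\ell_i$ satisfies $|F(x_j)-\phi_j|\le C\varepsilon$. Because $\sum\nabla\omega_i=0$, it also satisfies $\|\nabla F\|\le1+C\varepsilon$. Integrate along the curve, and use $L\ge1/\kappa$ for $a\ne b$. ∎

This settles the convex case. In general we must identify large balls inside the molecule. Call atom $i$ *buried* if, in the chart $z$ of $U_i$, every point of $\frac1{10}\mathbb{Z}^3$ within distance $4\kappa$ of $z_i$ is within distance $3\kappa/2$ of some $z_j$. The chart error is at most $1/10$. Therefore $i$ is buried if $B(x_i,5\kappa)\subset\Omega$. Conversely, if $i$ is buried, every point of $B(x_i,3\kappa)$ is at distance less than $2\kappa$ from an atom. Define the *depth*

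$$h_i=\min\{D_{i,j}:\ j\text{ is not buried}\}.$$

**Lemma 4.3** *If $B(x_i,t)\subset\Omega$, then $h_i\ge t-5\kappa$. If $2r_*\le r\le h_i/3$, then $W_{i,r}=\{j:D_{i,j}\le r\}$ is a patch of scale $r$ that contains the atoms of $B(x_i,r/2)$.*

**Proof.** In the first case, every atom within distance $t-5\kappa$ of $x_i$ is buried, and $D_{i,j}\ge d_{i,j}$.

For the second claim, let $p$ be a point nearest to $x_i$ among those at distance at least $2\kappa$ from all atoms. Put $s=\|p-x_i\|\ge2\kappa$. Some atom $j$ is at distance exactly $2\kappa$ from $p$, and this atom is not buried. Lemma 4.2, applied to the path $x_i,p,x_j$, gives $h_i\le(1+C\varepsilon)(s+2\kappa)\le3s$. Hence the atoms of $W_{i,r}$ lie in $B(x_i,s)$. Lemma 4.2 applies to every segment in this ball, so there $D$ has relative error $O(\varepsilon)$. The inclusion follows, and Lemma 2.2 gives thickness. ∎

**Theorem 4.4** *If (1.2) has an admissible solution $x$ and $\varepsilon$ is sufficiently small, we can compute in polynomial time numbers $\hat d_{a,b}=\hat d_{b,a}$ such that*

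$$d_{a,b}\le\hat d_{a,b}\le(1+C\varepsilon)d_{a,b}\qquad\text{for all }a,b.$$

**Proof.** Solve (4.2) with the patches $U_i$ and all patches $W_{i,r}$ for which $r$ is a power of two. We must show that $\phi_a-\phi_b\le(1+C\varepsilon)d_{a,b}$ for feasible $\phi$. If $d_{a,b}\le R_0/3$, this follows from (4.3) for $U_a$. Otherwise let $\gamma$ be the curve from $x_a$ to $x_b$ in Definition 2.1.

Let $t_*$ be a large constant, chosen before $R_0$, and assume that $R_0\ge12t_*$. For $t_*\le t\le L/2$, choose an atom $i$ within distance $\kappa$ of $\gamma(t)$. By (2.1) and Lemma 4.3, $h_i\ge t/\kappa-6\kappa\ge t/(2\kappa)$. There is thus a patch $W_{i,r}$ with $t/(12\kappa)<r\le t/(6\kappa)$. It contains the atoms of

$$B_t=B\big(\gamma(t),\ t/(30\kappa)\big).$$

Let $\ell^t$ be its affine function in (4.3).

If $t'=(1-1/(100\kappa))t\ge t_*$, then $B_t$ and $B_{t'}$ both contain $B(\gamma(t),t/(60\kappa))$. The atoms of this ball are thick at scale $t$, and $x_a$ is within distance $t$ of its center. Consequently

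$$|\ell^t(x_a)-\ell^{t'}(x_a)|\le C\varepsilon t.$$

Start from $t=L/2$ and repeat until $t\le2t_*$. At that point the atoms of $B_t$ belong to $U_a$, so $|\ell^t(x_a)-\phi_a|\le C\varepsilon$. Summing the geometric series gives $|\ell^{L/2}(x_a)-\phi_a|\le C\varepsilon L$. The same argument applies at the other end of the curve, with the same function $\ell^{L/2}$. Since this function has slope at most one,

$$\phi_a-\phi_b\le d_{a,b}+C\varepsilon L\le(1+C\varepsilon)d_{a,b}.$$

∎

## 5 Linear Relaxation

Linearizing (1.2) about a single configuration incurs an error of the order of the squared local rotation, and rotations can accumulate from one scale to the next. We avoid this by linearizing in each chart separately. The charts are coupled only through distances.

Let $M$ be a large integer, to be fixed in Section 6. Set

$$r_k=M^{-k}\max_{i,j}\hat d_{i,j},\qquad 0\le k\le N,$$

where $N$ is the last index with $r_k\ge r_*$. Since $\Omega$ is connected, $\Delta\le2\kappa m$, and so $N+1\le C\log m$. We may assume that $\hat d_{i,j}\le1.1\,d_{i,j}$. Then

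$$U(i,k)=\{j:\ \hat d_{i,j}\le10r_k\}$$

is a patch of scale $r_k$ that contains the atoms of $B(x_i,9r_k)$. Compute its chart $z^{i,k}$ from $\hat d$. The error in (4.1) is at most $C_1\varepsilon r_k$, with $C_1$ independent of $M$.

We define a polytope $\mathcal P$. Its variables are a number $q_{a,b}$ for each pair of atoms, with $q_{a,a}=0$, and a corrected chart $w^{i,k}$ for each patch. The constraints on $q$ alone are

$$l_{a,b}^2\le q_{a,b}\le u_{a,b}^2\quad\text{on }\mathcal S,\qquad 0.8\,\hat d_{a,b}^{\,2}\le q_{a,b}\le\hat d_{a,b}^{\,2}\quad\text{for all pairs}. \tag{5.1}$$

For each patch, with $z=z^{i,k}$ and $w=w^{i,k}$, and for all $a,b\in U(i,k)$, we also require

$$\|w_a-z_a\|_\infty\le C_1\varepsilon r_k, \tag{5.2}$$

$$\big|\,q_{a,b}-2\langle z_a-z_b,w_a-w_b\rangle+\|z_a-z_b\|^2\big|\le12C_1^2\varepsilon^2r_k^2. \tag{5.3}$$

This is a linear system of polynomial size.

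**Lemma 5.1** *For every admissible solution, $\mathcal P$ has a point with $q_{a,b}=d_{a,b}^2$. At every point of $\mathcal P$,*

$$\big|\,q_{a,b}-\|w^{i,k}_a-w^{i,k}_b\|^2\big|\le24C_1^2\varepsilon^2r_k^2,\qquad a,b\in U(i,k). \tag{5.4}$$

**Proof.** We have the identity

$$\|w_a-w_b\|^2=2\langle z_a-z_b,w_a-w_b\rangle-\|z_a-z_b\|^2+\|(w_a-z_a)-(w_b-z_b)\|^2.$$

Under (5.2), the last term is at most $12C_1^2\varepsilon^2r_k^2$. This proves (5.4). It also shows that $q_{a,b}=d_{a,b}^2$ and $w_a=T_Ux_a$ satisfy all the constraints. ∎

Thus every point of $\mathcal P$ supplies distances that obey the given bounds and are Euclidean to second order at every location and scale.

## 6 Global Continuation

Fix a point of $\mathcal P$. We start from a chart of the whole molecule and smooth it repeatedly with a decreasing radius. In contrast with the continuation in [17], the smoothing acts on the positions rather than on an objective function.

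For each $k$, choose a maximal set $\mathcal N_k$ of atoms with mutual estimated distances greater than $r_k$. Let $\chi(s)=\max\{0,1-s/4\}^3$, and for $a\in\mathcal N_k$ define the weights

$$\psi_a(j)=\frac{\chi(q_{a,j}/r_k^2)}{\sum_{b\in\mathcal N_k}\chi(q_{b,j}/r_k^2)}.$$

By (5.1), the denominator is at least $\chi(1)$, and $\psi_a(j)=0$ unless $\hat d_{a,j}<3r_k$. Among the atoms $j$ with $\hat d_{a,j}\le2r_k$, choose four, $a_0,\dots,a_3$, that span the largest volume in the chart $w^{a,k}$. This volume is at least $cr_k^3$. For $j\in U(a,k)$, let $\lambda_{a,s}(j)$ be the barycentric coordinates of $w_j^{a,k}$ with respect to this tetrahedron.

**Algorithm SOLID**

> Compute the estimates $\hat d$ and a rational point $(q,w)$ of $\mathcal P$.
>
> Set $y^0=w^{1,0}$.
>
> **for** $k=0,1,\dots,N-1$
>
> $$y_j^{k+1}=\sum_{a\in\mathcal N_k}\psi_a(j)\sum_{s=0}^3\lambda_{a,s}(j)\,y^k_{a_s},\qquad 1\le j\le m. \tag{6.1}$$
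>
> **end do**
>
> Return $y=y^N$.

The next lemma shows that $y^k$ is nearly affine in every chart of scale $r_k$, with a relative error that does not grow with $k$.

**Lemma 6.1** *The constant $M$ can be chosen so that the following holds for small $\varepsilon$, with $\beta=O(\varepsilon^2)$. There are invertible affine maps $A_i^k$ such that*

$$\|(A_i^k)^{-1}y_j^k-w_j^{i,k}\|\le\beta r_k,\qquad j\in U(i,k). \tag{6.2}$$

*If $F_i^k$ is the linear part of $A_i^k$, then $F_i^0$ is orthogonal, $(F_i^k)^{-1}F_i^{k+1}$ is within $C\beta$ of an orthogonal matrix, and*

$$\|(F_i^k)^{-1}(y_i^{k+1}-y_i^k)\|\le C\beta r_k. \tag{6.3}$$

**Proof.** In this proof the constants do not depend on $M$. For $k=0$ every patch is the whole molecule. By (5.4) and Lemma 2.3, estimate (6.2) then holds with isometries $A_i^0$, provided that $\beta\ge C\varepsilon^2$.

Assume (6.2) at level $k$, with $\beta\le1$. Fix $i$, and write $r=r_k$ and $w=w^{i,k}$. The coefficients in (6.1) sum to one, so the update commutes with affine maps. We may therefore assume that $A_i^k$ is the identity and that $w_i=0$. Then $y_j^k=w_j+f_j$ on $U(i,k)$, where $\|f_j\|\le\beta r$.

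Let $j\in U(i,k+1)$. If $M\ge22$ and $\varepsilon\le c/M$, then $\|w_j\|\le11r/M\le r/2$. Only the atoms $a\in\mathcal N_k$ with $d_{i,a}\le4r$ contribute to $y_j^{k+1}$, and there are at most $C$ of them. For each such $a$, the atoms of $B(x_a,5r)$ belong to both $U(i,k)$ and $U(a,k)$, and they include $j$ and $a_0,\dots,a_3$. By (5.4) and Lemma 2.3, the two corrected charts are congruent on these atoms up to $C\varepsilon^2r$.

Let $\Lambda_{a,s}(\xi)$ be the barycentric coordinates of $\xi\in\mathbb{R}^3$ with respect to the points $w_{a_s}$. Let $\Psi_a(\xi)$ be the functions $\chi(\|\xi-w_a\|^2/r^2)$, normalized to have sum one over these $a$. The normalizing sum is bounded below on $B(0,r/2)$, because some $a$ has $d_{i,a}\le r$. We have

$$\lambda_{a,s}(j)=\Lambda_{a,s}(w_j)+O(\varepsilon^2),\qquad \psi_a(j)=\Psi_a(w_j)+O(\varepsilon^2).$$

Since $\sum_s\Lambda_{a,s}(\xi)w_{a_s}=\xi$, the update becomes

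$$y_j^{k+1}=w_j+H(w_j)+O(\varepsilon^2r),\qquad H(\xi)=\sum_{a,s}\Psi_a(\xi)\Lambda_{a,s}(\xi)f_{a_s}. \tag{6.4}$$

The function $H$ is twice continuously differentiable on $B(0,r/2)$, with

$$\|H\|\le C\beta r,\qquad \|\nabla H\|\le C\beta,\qquad \|\nabla^2H\|\le C\beta/r.$$

Taking $j=i$ in (6.4) proves (6.3). Now put $L(\xi)=\xi+H(0)+\nabla H(0)\xi$. Taylor's theorem gives

$$\|y_j^{k+1}-L(w_j)\|\le C(\beta/M^2+\varepsilon^2)r.$$

On $U(i,k+1)$, the squared distances of $w$ and of $w^{i,k+1}$ differ by at most $CM^2\varepsilon^2r_{k+1}^2$. Lemma 2.3 supplies an isometry $T$ such that $\|w_j-Tw_j^{i,k+1}\|\le CM^2\varepsilon^2r_{k+1}$. Set $A_i^{k+1}=LT$. Its linear part is within $C\beta$ of an orthogonal matrix, and

$$\|(A_i^{k+1})^{-1}y_j^{k+1}-w_j^{i,k+1}\|\le C_2\big(\beta/M+M^2\varepsilon^2\big)r_{k+1}$$

for a constant $C_2$. Choose $M\ge\max\{22,2C_2\}$ and $\beta=2C_2M^2\varepsilon^2$, with $C_2$ large enough to cover the case $k=0$. Then the induction closes for all sufficiently small $\varepsilon$. ∎

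**Theorem 6.2** *For each $\kappa\ge1$ there are constants $R_0$, $\varepsilon_0>0$, and $C$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and (1.2) has an admissible solution, then $\mathcal P$ is nonempty. From any rational point of $\mathcal P$, Algorithm SOLID computes in polynomial time positions $y_i\in\mathbb{R}^3$ such that*

$$m^{-C\varepsilon^2}\le\frac{\|y_i-y_j\|}{\sqrt{q_{i,j}}}\le m^{C\varepsilon^2},\qquad i\ne j. \tag{6.5}$$

*In particular, positions that satisfy (1.3) can be found in polynomial time.*

**Proof.** The polytope is nonempty by Lemma 5.1. From now on $M$ is a constant. Lemma 6.1 shows that the singular values of $F_i^k$ lie between $(1-C\beta)^k$ and $(1+C\beta)^k$, and that

$$\|(F_j^k)^{-1}(y_j-y_j^k)\|\le\sum_{s\ge k}(1+C\beta)^{s-k}\,C\beta r_s\le C\beta r_k. \tag{6.6}$$

Given $i\ne j$, let $k\le N$ be the largest index with $\hat d_{i,j}\le r_k$. Then $\sqrt{q_{i,j}}\ge cr_k$. When $k=N$, this follows from the separation of the atoms.

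The patches $U(i,k)$ and $U(j,k)$ share a tetrahedron of volume at least $cr_k^3$. Let $Y$ be the matrix of its three edge vectors at one vertex in the configuration $y^k$. By (6.2), both $(F_i^k)^{-1}Y/r_k$ and $(F_j^k)^{-1}Y/r_k$ are bounded and have bounded inverses. Hence $\|(F_i^k)^{-1}F_j^k\|\le C$. Combining this with (6.2) and (6.6), we obtain

$$\big\|(F_i^k)^{-1}(y_i-y_j)-(w_i^{i,k}-w_j^{i,k})\big\|\le C\beta r_k.$$

By (5.4), the vector $(F_i^k)^{-1}(y_i-y_j)$ has length $(1+O(\varepsilon^2))\sqrt{q_{i,j}}$. Since $k+1\le C\log m$, the bounds on the singular values yield (6.5). Together with (5.1), this gives (1.3).

It remains to check the running time. The estimates $\hat d$, the charts, and a point of $\mathcal P$ are computed in polynomial time. Each step (6.1) multiplies by a rational $m\times m$ matrix of polynomial bit length that does not depend on $y^k$, and there are $O(\log m)$ steps. ∎

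Theorem 6.2 applies to every rational point of $\mathcal P$, and so it describes the whole set of admissible solutions. For example, minimizing and maximizing $q_{a,b}$ over $\mathcal P$ gives an interval that contains $d_{a,b}$ for every admissible solution. Both ends of this interval are attained, up to the factor in (6.5), by configurations that satisfy (1.3). This is a form of bound smoothing [6] that is tight in three dimensions up to that factor.

We now return to ε-optimal solutions.

**Corollary 6.3** *Fix $\kappa\ge1$ and a sufficiently large cutoff $R$. Consider instances of (1.1) that have a $\kappa$-solid ε-optimal solution, of diameter at least $R$, in which $\mathcal S$ is the set of pairs at distance at most $R$. There are constants $C,c>0$, depending on $\kappa$ and $R$, such that the following hold for sufficiently small $\varepsilon$.*

*(a) If $\varepsilon^2\log m\le1$, an $(\varepsilon+C\varepsilon^2\log m)$-optimal solution can be found in polynomial time.*

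*(b) If $\kappa\ge\kappa_0$, $R^2\notin\mathbb{Z}$, and $\varepsilon=\varepsilon(m)\le(\log m)^{-2}$ is computable in time polynomial in $m$, then finding an $(\varepsilon+c\varepsilon^2\log m)$-optimal solution is NP-hard.*

**Proof.** The bounds $l_{i,j}=\delta_{i,j}-\varepsilon$ and $u_{i,j}=\delta_{i,j}+\varepsilon$ satisfy $u_{i,j}\le(1+4\kappa\varepsilon)l_{i,j}$ and $u_{i,j}\le R+2\varepsilon$. Apply Theorem 6.2 with $4\kappa\varepsilon$ in place of $\varepsilon$, and note that $m^{\pm C\varepsilon^2}=1+O(\varepsilon^2\log m)$. This proves (a). Part (b) follows from Theorem 3.3, because $\varepsilon^2\log m\le\varepsilon^{3/2}$ in the stated range. ∎

For $\varepsilon$ much larger than $(\log m)^{-2}$, Theorems 3.3 and 6.2 still apply, but they do not determine the optimal excess. We have not tried to optimize $R_0$, $\varepsilon_0$, or the running time, and we make no claim about practical performance.

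## References

[1] B. D. O. Anderson, I. Shames, G. Mao, and B. Fidan, *Formal theory of noisy sensor network localization*, SIAM J. Discrete Math., 24 (2010), pp. 684–698.

[2] E. Arias-Castro and S. Vishwanath, *Stability of sequential lateration and of stress minimization in the presence of noise*, arXiv:2310.10900.

[3] M. Bădoiu, E. D. Demaine, M. Hajiaghayi, and P. Indyk, *Low-dimensional embedding with extra information*, Discrete Comput. Geom., 36 (2006), pp. 609–632.

[4] A. Beurling and L. Ahlfors, *The boundary correspondence under quasiconformal mappings*, Acta Math., 96 (1956), pp. 125–142.

[5] J. Cheeger and T. H. Colding, *On the structure of spaces with Ricci curvature bounded below. I*, J. Differential Geom., 46 (1997), pp. 406–480.

[6] G. M. Crippen and T. F. Havel, *Distance Geometry and Molecular Conformation*, John Wiley & Sons, 1988.

[7] Q. Dong and Z. Wu, *A geometric build-up algorithm for solving the molecular distance geometry problem with sparse distance data*, J. Global Optim., 26 (2003), pp. 321–333.

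[8] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, and H. Narayanan, *Reconstruction and interpolation of manifolds. I: The geometric Whitney problem*, Found. Comput. Math., 20 (2020), pp. 1035–1133.

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, 1979.

[10] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

[11] A. Javanmard and A. Montanari, *Localization from incomplete noisy distance measurements*, Found. Comput. Math., 13 (2013), pp. 297–345.

[12] F. John, *Rotation and strain*, Comm. Pure Appl. Math., 14 (1961), pp. 391–413.

[13] M. Kupperschmitt and L. Liberti, *On Saxe's theorems about the complexity of the Distance Geometry Problem*, arXiv:2602.00001, 2026.

[14] O. Martio and J. Sarvas, *Injectivity theorems in plane and space*, Ann. Acad. Sci. Fenn. Ser. A I Math., 4 (1979), pp. 383–401.

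[15] J. Matoušek and A. Sidiropoulos, *Inapproximability for metric embeddings into $\mathbb{R}^d$*, Trans. Amer. Math. Soc., 362 (2010), pp. 6341–6365.

[16] E. J. McShane, *Extension of range of functions*, Bull. Amer. Math. Soc., 40 (1934), pp. 837–842.

[17] J. J. Moré and Z. Wu, *ε-optimal solutions to distance geometry problems via global continuation*, Preprint MCS-P520-0595, Argonne National Laboratory, Argonne, Illinois, 1995.

[18] E. R. Reifenberg, *Solution of the Plateau problem for m-dimensional surfaces of varying topological type*, Acta Math., 104 (1960), pp. 1–92.

[19] J. B. Saxe, *Embeddability of weighted graphs in k-space is strongly NP-hard*, in Proc. 17th Allerton Conference in Communications, Control and Computing, 1979, pp. 480–489.

[20] T. Takagi, *A simple example of the continuous function without derivative*, Proc. Phys.-Math. Soc. Japan, 1 (1903), pp. 176–177.

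[21] A. Zygmund, *Smooth functions*, Duke Math. J., 12 (1945), pp. 47–76.
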